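# Exact Nash Equilibrium Seeking for High-order Multi-agent Systems with Unparameterized Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies exact Nash equilibrium seeking in strongly monotone games when the unknown dynamics of the agents have no known parameterization. Each agent is an integrator chain with measured state and unit input gain. It is perturbed by unknown locally Lipschitz nonlinearities, by the other agents, and by unmeasured bounded-input bounded-state dynamics whose dimension is at most a known number $d$. Over a weight-balanced strongly connected digraph, we construct one continuous time-invariant protocol that, after a local initialization, steers every such system to the equilibrium with bounded states. Besides a standard virtual player, each agent uses $2d+1$ filter states and one adapted scalar. For $d\ge2$, no locally Lipschitz protocol of finite order can do the same. We also quantify the price of regularity. For $r$ parameters in a cube and a bounded, persistently exciting basis $p(t)$ with bounded derivative, the least order of a controller with a Lipschitz state equation and a $\beta$-Hölder output lies between $\beta r$ and $\beta r+3$. The results assume exact measurements and give no convergence rate.

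## I. Introduction

Distributed Nash equilibrium seeking is by now well understood for single integrators playing a strongly monotone game [1], [2]. Physical players are harder to handle. To rest at the equilibrium, each of them has to cancel every force acting on it, and these forces are seldom known.

Smooth designs that converge exactly therefore assume a model of the uncertainty. Linear disturbance generators are used in [3], [4]. Tang and Yi [5] treat high-order agents whose uncertainty is an unknown linear combination of known basis functions, with one estimator per coefficient. The recent design in [6] inverts a known plant. The data-driven design in [7] needs a known linear exosystem, treats nonlinear agents under constant disturbances only, and leaves unknown exosystems open. A model can be avoided by putting a sign function in the controller [8] or by letting a gain grow without bound [9].

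Output regulation theory suggests that these are the only options. Marconi, Praly and Isidori [10] proved that a continuous finite-dimensional regulator exists for a large class of plants, but it is built from the exact plant and exosystem. Identification-based regulators are approximate unless the true model belongs to the chosen model set [11]. Bin, Astolfi and Marconi [12] showed that, for some problems, no smooth finite-dimensional regulator is robust to unstructured perturbations.

These observations raise two questions about the setting of [5]. Is a known basis needed for exact convergence? Must one state be adapted for each unknown parameter? We show that both answers are yes for Lipschitz controllers, in the sense made precise in Section IV-D, and no for continuous ones. Our contribution has two parts.

- We give one continuous time-invariant protocol for all agents with locally Lipschitz matched uncertainty and bounded-input bounded-state internal dynamics of dimension at most $d$ (Theorem 1). It covers unknown nonlinear exosystems, physical couplings, and real-time gradients. To our knowledge, no continuous regulator of this kind was known even for one agent.
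- We determine how order trades against regularity. With a known basis of size $r$, one adapted scalar and a $1/r$-Hölder control law suffice (Theorem 2). For a persistently exciting time basis and parameters in a cube, Hölder exponent $\beta$ costs $\beta r$ states, up to an additive three (Theorem 3). Hence Theorem 1 has no locally Lipschitz counterpart when $d\ge2$.

Several ingredients are borrowed. The virtual player comes from [5], the linear filter from [10], [13], and the barrier term from funnel control [9]. Searching a family of controllers with one scalar goes back to Mårtensson [14] and Pomet [15]. Slow variables trapped by fast stable dynamics were studied by Tyukin et al. [16]. A dense search needs an open set of successful controllers, whereas exact cancellation may succeed at a single point of an infinite-dimensional space. Our main steps are to place all the necessary internal models in countably many compact sets, to traverse these sets by a space-filling curve, and to slow the search so that it cannot pass an exact model.

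Section II collects preliminaries and Section III states the problem. Section IV contains the design and the proofs. Examples and conclusions follow in Sections V and VI.

## II. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\mathbf 1$ for an all-one vector. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $\gamma$ has modulus $\omega$ if $|\gamma(a)-\gamma(b)|\le\omega(|a-b|)$ for all $a,b$. We use three classical facts.

- **(F1)** A real function with modulus $\omega$ on a subset of $\mathbb R^q$ extends to $\mathbb R^q$ with the same modulus and the same bounds [17].
- **(F2)** Every nonempty compact, connected, locally connected metric space is a continuous image of $[0,1]$ (Hahn–Mazurkiewicz, see [18]). This applies to compact convex sets of continuous functions under locally uniform convergence.
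- **(F3)** There is a $1/r$-Hölder map from $[0,1]$ onto $[0,1]^r$ [19].

Communication is described by a digraph $\mathcal G$ with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. If $\mathcal G$ is weight-balanced and strongly connected, then $\mathbf 1^\top\mathcal L=0$, and there is $\lambda_2>0$ with $v^\top\mathcal Lv\ge\lambda_2\|v\|^2$ for all $v\perp\mathbf 1$.

A differential equation with a continuous right-hand side has solutions, though not necessarily unique ones. Our convergence statements hold for every maximal solution.

## III. Problem Formulation

Consider $N$ agents of the form

$$
\begin{aligned}
\dot x_{j,i}&=x_{j+1,i},\qquad j=1,\dots,n_i-1,\\
\dot x_{n_i,i}&=\phi_i(p_i(x_i,t))+c_i(x,w_i)+u_i,\\
\dot w_i&=s_i(x,w_i),\qquad y_i=x_{1,i}.
\end{aligned}\tag{1}
$$

Here $x_i=\operatorname{col}(x_{1,i},\dots,x_{n_i,i})$ and $x=\operatorname{col}(x_1,\dots,x_N)$. Agent $i$ measures $x_i$ and the signal $p_i\in\mathbb R^r$, which may be absent. The state $w_i\in\mathbb R^d$ is not measured, and the functions $\phi_i,c_i,s_i$ are unknown. Smaller dimensions are covered by adding constant components.

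Agent $i$ has a cost $J_i(y_i,y_{-i})$. Let $F(y)=\operatorname{col}(\nabla_iJ_i(y))$ be the pseudogradient. Its extension is $\mathbf F(\mathbf z)=\operatorname{col}(\nabla_iJ_i(\mathbf z^i))$, where $\mathbf z=\operatorname{col}(\mathbf z^1,\dots,\mathbf z^N)$ and $\mathbf z^i\in\mathbb R^N$. The first two assumptions are taken from [5].

**Assumption 1.** Each $J_i$ is twice continuously differentiable. The map $F$ is $\underline l$-strongly monotone, and both $F$ and $\mathbf F$ are $l$-Lipschitz.

The game then has a unique Nash equilibrium $y^*$, the zero of $F$. Put $x_i^*=\operatorname{col}(y_i^*,0,\dots,0)$ and $\mathbf z^*=\mathbf 1\otimes y^*$.

**Assumption 2.** The digraph $\mathcal G$ is weight-balanced and strongly connected.

**Assumption 3.** The functions $\phi_i,c_i,s_i$ are locally Lipschitz. The function $p_i$ is continuous, and it is bounded for bounded $x_i$, uniformly in $t$. For every $R$ there is $R'$ such that $\|w_i(0)\|\le R$ and $\sup_{[0,t]}\|x\|\le R$ imply $\|w_i(t)\|\le R'$.

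None of the constants in Assumption 3 is known, and no growth bound is imposed.

**Problem 1.** Find one distributed protocol with finitely many states and continuous right-hand sides, depending on time only through the measurements, such that for every system (1) satisfying Assumption 3 and every initial plant state:

1. the closed-loop state stays in a compact subset of the open set where the closed loop is defined;
2. $y(t)\to y^*$ as $t\to\infty$.

**Remark 1.** The agents of [5] correspond to $c_i=0$ and linear $\phi_i$. In (1), $w_i$ may contain internal dynamics as well as a periodic or chaotic exosystem. Requirement 1 excludes diverging gains and convergence to a singularity of the feedback.

## IV. Main Result

We first reduce Problem 1 to the regulation of one scalar per agent and construct the protocol. After proving its convergence, we turn to known bases and to lower bounds.

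### A. Embedded Design

As in [5], agent $i$ runs the virtual player

$$
\dot{\mathbf z}^i=-\alpha\sum_{j}a_{ij}(\mathbf z^i-\mathbf z^j)-\pi_i\mathbf e_i,\qquad
\alpha>\frac1{\lambda_2}\Big(\frac{l^2}{\underline l}+l\Big),\tag{2}
$$

where $\mathbf e_i$ is the $i$th unit vector. The signal $\pi_i$ is either the *analytic gradient* $\nabla_iJ_i(\mathbf z^i)$ or the *real-time gradient* $\nabla_iJ_i(y_i,\mathbf z^i_{-i})$. Let $z_i$ be the $i$th entry of $\mathbf z^i$. Its derivative is available from (2). For $\epsilon>0$, set

$$
\begin{aligned}
\sigma_i&=\sum_{j=1}^{n_i}\binom{n_i-1}{j-1}\epsilon^{j-n_i}x_{j,i}-\epsilon^{1-n_i}z_i,\\
u_i&=v_i+\epsilon^{1-n_i}\dot z_i-\sum_{j=1}^{n_i-1}\binom{n_i-1}{j-1}\epsilon^{j-n_i}x_{j+1,i},
\end{aligned}\tag{3}
$$

with a new input $v_i$. Then

$$
\dot\sigma_i=\phi_i(p_i)+c_i(x,w_i)+v_i.\tag{4}
$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $X=\|x-x^*\|+\|\mathbf z-\mathbf z^*\|$. There is $\epsilon^*>0$, independent of the unknown dynamics, such that for each $\epsilon\in(0,\epsilon^*)$ there are $C,\nu>0$ with*

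$$
X(t)\le Ce^{-\nu(t-t')}X(t')+C\sup_{[t',t]}|\sigma|,\qquad t\ge t',\tag{5}
$$

*along every solution of (1)–(3). With analytic gradients one may take $\epsilon^*=\infty$.*

*Proof.* Let $G(\mathbf z)$ be the right-hand side of (2) with analytic gradients, and let $\tilde{\mathbf z}=\mathbf z-\mathbf z^*$. The map $G$ is globally Lipschitz and vanishes at $\mathbf z^*$. The proof of [5, Lemma 1] shows that $\tilde{\mathbf z}^\top G(\mathbf z)\le-\nu_0\|\tilde{\mathbf z}\|^2$ for some $\nu_0>0$. Real-time gradients add to $G$ a term of norm at most $l\|y-z\|$.

Define $e_{j,i}=(\epsilon\frac{d}{dt}+1)^{j-1}y_i-z_i$ for $j\le n_i$. Then $e_{n_i,i}=\epsilon^{n_i-1}\sigma_i$ and

$$
\dot e_{j,i}=\epsilon^{-1}(e_{j+1,i}-e_{j,i})-\dot z_i,\qquad j<n_i.
$$

Stacking the entries with $j<n_i$ gives $\dot e=\epsilon^{-1}Ae-B\dot{\mathbf z}+B_\epsilon\sigma$, where $A$ is Hurwitz and $A,B$ do not depend on $\epsilon$. With analytic gradients, this is a stable linear system driven by $\sigma$ and by the exponentially stable system (2).

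With real-time gradients, use $\|y-z\|\le\|e\|+\|\sigma\|$. Let $A^\top P+PA=-I$ and $V=\|\tilde{\mathbf z}\|^2+e^\top Pe$. Young's inequality gives

$$
\dot V\le-\nu_0\|\tilde{\mathbf z}\|^2-(\epsilon^{-1}-C_0)\|e\|^2+C_\epsilon\|\sigma\|^2,
$$

with $C_0>0$ independent of $\epsilon$. Take $\epsilon^*=1/C_0$. In both cases (5) follows, since $(x-x^*,\tilde{\mathbf z})$ and $(e,\sigma,\tilde{\mathbf z})$ are related by an invertible linear map. ∎

Let $q=2d+1$. It is known that the output of a $d$-dimensional system is a continuous function of the state of a generic linear filter that it drives [10], [13]. A curve cannot cover all continuous functions, so we need a modulus that is *uniform* over systems. The first step of the proof below adapts the dimension count used in those papers, which goes back to a lemma of Coron.

**Lemma 2.** *For each integer $L\ge1$ there is a modulus $\omega_L$, depending only on $L$ and $d$, with the following property. Let $s:\mathbb R^d\to\mathbb R^d$ and $c:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz and bounded by $L$. Let $S_t$ be the flow of $s$, and put*

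$$
H(w,a)=\int_0^\infty e^{-at}c(S_{-t}w)\,dt,\qquad
\Psi_\mu(w)=\operatorname{col}\big(H(w,\mu_1),\dots,H(w,\mu_q)\big).
$$

*Then there are $\mu\in Q=[L+1,L+2]^q$ and $\gamma:\mathbb R^q\to[-L,L]$ with modulus $\omega_L$ such that*

$$
\gamma(\Psi_\mu(w))=c(w)\qquad\text{whenever }\|w\|\le L.\tag{6}
$$

*Moreover, $|\Psi_\mu|\le1$, each entry of $\Psi_\mu$ is $L$-Lipschitz, and*

$$
\tfrac{d}{dt}\Psi_\mu(S_tw)=-\operatorname{diag}(\mu)\Psi_\mu(S_tw)+c(S_tw)\mathbf 1.\tag{7}
$$

*Proof.* The last three claims follow from the definition and from $\|S_{-t}w-S_{-t}w'\|\le e^{Lt}\|w-w'\|$. The same estimate shows that each derivative $\partial_a^kH$ is Lipschitz in $w$, uniformly in $a\ge L+1$. Also, $H$ is real analytic in $a>0$.

The admissible pairs $\Sigma=(s,c)$ form a compact set under locally uniform convergence. By Gronwall's inequality and dominated convergence, $H$ is jointly continuous in $(\Sigma,w,a)$. For $b>0$ and $\delta\ge0$, let $E(\Sigma,b,\delta)$ be the closed set of those $\mu\in Q$ for which some $w,w'$ in the ball of radius $L$ satisfy

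$$
|c(w)-c(w')|\ge b,\qquad|\Psi_\mu(w)-\Psi_\mu(w')|\le\delta .
$$

*Step 1: $E(\Sigma,b,0)$ has measure zero.* Write $W=(w,w')$ and $D(W,a)=H(w,a)-H(w',a)$. As $a\to\infty$, we have $aD(W,a)\to c(w)-c(w')$. Thus, when $c(w)\ne c(w')$, every zero of $D(W,\cdot)$ has finite order. Each $\mu\in E(\Sigma,b,0)$ therefore lies in the projection of one of the countably many sets

$$
Z_{\mathbf k}=\{(W,\mu)\in\mathbb R^{2d}\times Q:\ \partial_a^{k_j}D(W,\mu_j)=0\ne\partial_a^{k_j+1}D(W,\mu_j),\ j=1,\dots,q\}.
$$

Near a point of $Z_{\mathbf k}$, each $|\partial_a^{k_j+1}D|$ is at least some $c_0>0$. For two points $(W,\mu)$ and $(W',\mu')$ of $Z_{\mathbf k}$ in that neighborhood, the mean value theorem gives

$$
c_0|\mu_j-\mu_j'|\le|\partial_a^{k_j}D(W,\mu_j')|
=|\partial_a^{k_j}D(W,\mu_j')-\partial_a^{k_j}D(W',\mu_j')|\le C\|W-W'\|.
$$

So the projection of $Z_{\mathbf k}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{2d}$. It is null in $\mathbb R^{2d+1}$.

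*Step 2: $\sup_\Sigma\operatorname{meas}E(\Sigma,b,\delta)\to0$ as $\delta\to0$.* Otherwise there are $\Sigma_n\to\Sigma$ and $\delta_n\to0$ such that every $E(\Sigma_n,b,\delta_n)$ has measure at least some $c_1>0$. The points lying in infinitely many of these sets form a set of measure at least $c_1$. By compactness of the ball and joint continuity, they all belong to $E(\Sigma,b,0)$. This contradicts Step 1.

*Step 3: the modulus.* For $j\ge1$, choose $\delta_j>0$ such that $\operatorname{meas}E(\Sigma,2^{-j},\delta_j)\le2^{-j-1}$ for all $\Sigma$. Define the modulus

$$
\omega_L(a)=\inf_{j\ge1}\big(2^{-j}+2La/\delta_j\big).
$$

Since $Q$ has measure one, each $\Sigma$ admits some $\mu\in Q$ outside all the sets $E(\Sigma,2^{-j},\delta_j)$. For this $\mu$ and for $w,w'$ in the ball, $|\Psi_\mu(w)-\Psi_\mu(w')|\le\delta_j$ implies $|c(w)-c(w')|<2^{-j}$. As $|c|\le L$, we obtain

$$
|c(w)-c(w')|\le\omega_L\big(|\Psi_\mu(w)-\Psi_\mu(w')|\big).
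$$

Thus (6) defines $\gamma$ on the image of the ball, and (F1) extends it. ∎

Replacing $\omega_k$ by $\omega_1+\dots+\omega_k$, we may assume that $\omega_k$ is nondecreasing in $k$. The following objects depend only on $N$, $d$ and $r$.

*The curve.* Let $\mathcal K_k$ be the set of triples $(\mu,\gamma,\phi)$ such that

- $\mu\in[1,k+2]^q$;
- $\gamma:\mathbb R^q\to[-k,k]$ has modulus $\omega_k$;
- $\phi:\mathbb R^r\to[-k,k]$ is $k$-Lipschitz.

These sets increase with $k$. They are convex, and compact by the Arzelà–Ascoli theorem. By (F2), for each $k\ge1$ we can map $[k+\frac14,k+\frac34]$ continuously onto $\mathcal K_k^N$. At the integers and on $(-\infty,1]$, assign the triple $(\mathbf 1,0,0)$ to every agent. Interpolate linearly on the remaining intervals. The result is a continuous curve $\Gamma$ that maps $[k,k+1]$ into $\mathcal K_k^N$. Denote its $i$th component by

$$
\big(\hat\mu_i(\xi),\ \hat\gamma_i(\xi;\cdot),\ \hat\phi_i(\xi;\cdot)\big).
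$$

These functions are jointly continuous in their arguments, and $|\hat\gamma_i|,|\hat\phi_i|\le\max\{\xi,0\}$.

*The resolutions.* By uniform continuity, we can choose $\Delta_{k\ell}>0$ for $\ell\ge0$, with $\Delta_{k0}\le\frac18$ and $\Delta_{k,\ell+1}\le\Delta_{k\ell}/2$, such that

$$
\max\big\{|\hat\mu_i(\xi)-\hat\mu_i(\xi')|,\ |\hat\gamma_i(\xi;\zeta)-\hat\gamma_i(\xi';\zeta)|,\ |\hat\phi_i(\xi;p)-\hat\phi_i(\xi';p)|\big\}\le2^{-\ell}\tag{8}
$$

whenever $\xi,\xi'\in[k,k+1]$, $|\xi-\xi'|\le2\Delta_{k\ell}$, $|\zeta|\le2k$ and $\|p\|\le k$. Put

$$
\tau_{k\ell}=k\ln\frac{3k}{\Delta_{k\ell}}\ge k,\qquad b_{k\ell}=\frac{\Delta_{k\ell}}{6\tau_{k\ell}}.
$$

*The speed and the damping.* For $\delta\ge0$ and $|\sigma|<1$, define

$$
\begin{aligned}
\Omega_k(\delta)&=(k+3)\delta+\omega_k((k+4)\delta),\\
\rho_k(\sigma)&=\sum_{\ell\ge0}2^{-\ell-1}b_{k\ell}\max\{|\sigma|-2^{-\ell-1},0\}.
\end{aligned}
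$$

At integers $k\ge1$, set $\kappa(k,\sigma)=\operatorname{sgn}(\sigma)\Omega_k(2|\sigma|)$ and $\rho(k,\sigma)=\min_{k'\le k}\rho_{k'}(\sigma)$. Interpolate linearly in the first argument, and keep both functions constant in that argument below $1$.

Both functions are continuous, because $\Omega_k(0)=0$. We have $0\le\rho\le1$, and $\rho>0$ whenever $\sigma\ne0$. Since $b_{k\ell}$ decreases in $\ell$, every $\xi\in[k,k+1]$ satisfies

$$
\operatorname{sgn}(\sigma)\kappa(\xi,\sigma)\ge\Omega_k(2|\sigma|),\qquad
\rho(\xi,\sigma)\le b_{k\ell}\ \text{ if }|\sigma|\le2^{-\ell}.\tag{9}
$$

In particular, $\rho(\xi,\cdot)\to0$ uniformly as $\xi\to\infty$.

*The protocol.* Agent $i$ has states $\eta_i\in\mathbb R^q$ and $\xi_i\in\mathbb R$. With $\zeta_i=\eta_i+\sigma_i\mathbf 1$, it applies

$$
\begin{aligned}
v_i&=-\hat\phi_i(\xi_i;p_i)-\hat\gamma_i(\xi_i;\zeta_i)-\kappa(\xi_i,\sigma_i)-(1+\xi_i^2)\frac{\sigma_i}{1-\sigma_i^2},\\
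\dot\eta_i&=-\operatorname{diag}(\hat\mu_i(\xi_i))\,\zeta_i-\big(v_i+\hat\phi_i(\xi_i;p_i)\big)\mathbf 1,\\
\dot\xi_i&=\sum_ja_{ij}(\xi_j-\xi_i)+\rho(\xi_i,\sigma_i).
\end{aligned}\tag{10}
$$

The protocol is continuous on the open set $|\sigma|<1$. Whatever its plant state is, agent $i$ can choose $z_i(0)$ in (3) so that $\sigma_i(0)=0$.

### B. Solvability Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\epsilon\in(0,\epsilon^*)$. Then the protocol (2), (3), (10) solves Problem 1, with either analytic or real-time gradients. Precisely, every maximal solution with $|\sigma(0)|<1$ is defined and bounded on $[0,\infty)$, has bounded inputs, and satisfies $\sup_t|\sigma(t)|<1$ and $y(t)\to y^*$. All the $\xi_i$ converge to a common finite limit.*

*Proof.* We first bound the plant, then show that the search stops, and finally deduce convergence.

*Step 1: global existence.* On the maximal interval of existence we have $|\sigma|<1$. By Lemma 1, $x$ and $\mathbf z$ are bounded there. By Assumption 3, so are $w_i$ and $p_i$. Hence $|\phi_i+c_i|\le M$ for some constant $M$. For $\sigma_i\ne0$, equations (4) and (10) give

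$$
\frac{d}{dt}|\sigma_i|\le(1+\xi_i^2)\Big(M+1-\frac{|\sigma_i|}{1-\sigma_i^2}\Big).
$$

Therefore $|\sigma|$ stays bounded away from $1$.

Let $\bar\xi$ be the average of the $\xi_i$, and put $\tilde\xi=\xi-\bar\xi\mathbf 1$ and $\bar\rho=\max_i\rho(\xi_i,\sigma_i)$. Assumption 2 yields

$$
\dot{\bar\xi}=\frac1N\sum_i\rho(\xi_i,\sigma_i)\in[0,1],\qquad
\|\tilde\xi(t)\|\le e^{-\lambda_2(t-t')}\|\tilde\xi(t')\|+\frac{\sqrt N}{\lambda_2}\sup_{[t',t]}\bar\rho .\tag{11}
$$

Thus $\bar\xi$ is nondecreasing and $\tilde\xi$ is bounded. Next, (4) and (10) give

$$
\dot\zeta_i=-\operatorname{diag}(\hat\mu_i(\xi_i))\zeta_i+\big(c_i(x,w_i)+\phi_i(p_i)-\hat\phi_i(\xi_i;p_i)\big)\mathbf 1.\tag{12}
$$

All entries of $\hat\mu_i$ are at least one. Hence, for some constant $M'$,

$$
|\zeta_i(t)|\le M'+\max\{\bar\xi(t),0\}.\tag{13}
$$

On bounded time intervals, the solution thus stays in a compact subset of the domain. So it exists on $[0,\infty)$.

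*Step 2: an exact model.* Choose $R$ that bounds all $\|w_i(t)\|$ and $\|p_i\|$ along the solution. Let $\Pi$ be the projection onto the ball of radius $R$, and put

$$
s_i^*(w)=s_i(x^*,\Pi w),\qquad c_i^*(w)=c_i(x^*,\Pi w),\qquad\phi_i^*(p)=\phi_i(\Pi p).
$$

For some integer $L\ge R$, all these functions are $L$-Lipschitz and bounded by $L$. Lemma 2, applied to $(s_i^*,c_i^*)$, provides $\mu_i^*$, $\gamma_i^*$ and $\Psi_i$. The triple $(\mu_i^*,\gamma_i^*,\phi_i^*)$ belongs to $\mathcal K_k$ for every $k\ge L$. Define

$$
\zeta_i^*=\Psi_i(w_i),\qquad
\varsigma_i=|c_i(x,w_i)-c_i^*(w_i)|+L\|s_i(x,w_i)-s_i^*(w_i)\|.
$$

By (6), $\gamma_i^*(\zeta_i^*)=c_i^*(w_i)$. If $S$ is the flow of $s_i^*$, then

$$
w_i(t+h)=S_hw_i(t)+h\big(s_i(x,w_i)-s_i^*(w_i)\big)+o(h).
$$

Combining this with (7) and the Lipschitz bound on $\Psi_i$, we get, for almost every $t$,

$$
\big|\dot\zeta_i^*+\operatorname{diag}(\mu_i^*)\zeta_i^*-c_i(x,w_i)\mathbf 1\big|\le\varsigma_i.\tag{14}
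$$

Local Lipschitz continuity also gives $\varsigma_i\le C'\|x-x^*\|$ along the solution.

*Step 3: $\bar\xi$ is bounded.* Suppose instead that $\bar\xi\to\infty$. Then every $\xi_i\to\infty$, so $\bar\rho\to0$, and (11) gives $\tilde\xi\to0$. Fix an integer $k\ge L$ so large that the following hold.

- (a) $\bar\xi(0)<k$, and $|\tilde\xi|\le\frac18$ whenever $\bar\xi\ge k$.
- (b) $|\zeta_i|\le2k$ whenever $\bar\xi\le k+1$.
- (c) For all $t\ge t'\ge0$,

$$
\varsigma_i(t)\le ke^{-(t-t')/k}+k\sup_{[t',t]}|\sigma|,\qquad
|\tilde\xi(t)|\le ke^{-(t-t')/k}+k\sup_{[t',t]}\bar\rho .
$$

Property (b) follows from (13). Property (c) follows from (5) and (11), since $X$ and $\tilde\xi$ are bounded. From now on we drop the index $k$ from $\Delta_{k\ell}$, $\tau_{k\ell}$ and $b_{k\ell}$.

Choose $\xi^*\in[k+\frac14,k+\frac34]$ at which $\Gamma$ equals the exact model of Step 2 for all agents. Let $t^*<\infty$ be the first time at which $\bar\xi=\xi^*$. Let $t_\ell<t^*$ be the first time at which $\bar\xi=\xi^*-\Delta_\ell$. By (a), every $\xi_i$ lies in $[k,k+1]$ on $[t_0,t^*]$. We claim that, for all $\ell\ge0$,

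$$
|\sigma|\le2^{-\ell}\quad\text{on }[t_\ell,t^*].\tag{15}
$$

This holds for $\ell=0$. Assume it for some $\ell$, and write $\delta=2^{-\ell}$. Note that $3ke^{-\tau_\ell/k}=\Delta_\ell\le\delta$. By (9), $\bar\rho\le b_\ell$ on $[t_\ell,t^*]$. Hence

$$
t_{\ell+1}-t_\ell\ge\frac{\Delta_\ell/2}{b_\ell}=3\tau_\ell.\tag{16}
$$

We use these three periods of length $\tau_\ell$ in turn.

On $[t_\ell+\tau_\ell,t^*]$, property (c) gives $\varsigma_i\le(k+1)\delta$ and $|\tilde\xi|\le\Delta_\ell/3+kb_\ell\le\Delta_\ell$. Thus $|\xi_i-\xi^*|\le2\Delta_\ell$. By (8) and (b), each component of the model used by agent $i$ is within $\delta$ of the exact one. Put $\chi_i=\zeta_i-\zeta_i^*$. From (12), (14) and $|\zeta_i^*|\le1$, we obtain

$$
\big|\dot\chi_i+\operatorname{diag}(\hat\mu_i(\xi_i))\chi_i\big|\le\varsigma_i+2\delta\le(k+3)\delta.
$$

Since $|\chi_i|\le3k$, it follows that on $[t_\ell+2\tau_\ell,t^*]$

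$$
|\chi_i|\le3ke^{-\tau_\ell}+(k+3)\delta\le(k+4)\delta.
$$

On this interval, the uncancelled term in (4) therefore satisfies

$$
\begin{aligned}
&\big|\phi_i(p_i)-\hat\phi_i(\xi_i;p_i)+c_i(x,w_i)-\hat\gamma_i(\xi_i;\zeta_i)\big|\\
&\qquad\le\delta+\varsigma_i+|\gamma_i^*(\zeta_i^*)-\gamma_i^*(\zeta_i)|+\delta\ \le\ \Omega_k(\delta).
\end{aligned}
$$

By (9), $\kappa$ dominates this term whenever $|\sigma_i|\ge\delta/2$. The last term of $v_i$ then gives $\frac{d}{dt}|\sigma_i|\le-\delta/2$. So $|\sigma_i|\le\delta/2$ on $[t_\ell+2\tau_\ell+1,t^*]$. By (16) and $\tau_\ell\ge1$, this interval contains $[t_{\ell+1},t^*]$. This proves (15) by induction.

Now (16) holds for every $\ell$, so $t^*\ge\sum_\ell3\tau_\ell=\infty$. This is a contradiction.

*Step 4: convergence.* Since $\bar\xi$ is bounded and nondecreasing, it converges. By Step 1, all states and inputs are bounded, and so is $\dot\sigma$. By (11), each $\rho(\xi_i,\sigma_i)$ is integrable. Barbalat's lemma gives $\rho(\xi_i,\sigma_i)\to0$. As $\rho$ is continuous and positive for $\sigma_i\ne0$, we get $\sigma\to0$. Finally, (5) yields $y\to y^*$ and (11) yields $\tilde\xi\to0$. ∎

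**Remark 2.** The consensus term in (10) matters in this proof. Real-time gradients and physical couplings pass the error of one agent to the others, and such an error could push an independent search past its exact model. In (10), the agents search the product $\mathcal K_k^N$ together, so all errors shrink at once.

**Remark 3.** For a single agent with a known set point, Theorem 1 gives a finite-dimensional regulator that remains exact under every perturbation of $\phi_i,c_i,s_i$ that preserves Assumption 3. For this class of plants, the obstruction found in [12] for smooth regulators does not extend to continuous ones. The theorem is an existence result: the moduli $\omega_k$ come from a compactness argument, the search may be extremely slow, and persistent noise can make $\xi_i$ drift.

### C. Known Basis and Parameter Convergence

For the agents of [5], the same idea gives an explicit law with no barrier and no exchange of $\xi_i$. Let $c_i=0$ and $\phi_i(p)=\theta_i^\top p$, with $\theta_i\in\mathbb R^r$ unknown and $w_i$ absent.

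Take a nearest-neighbor walk $(k_j)_{j\ge0}$ on $\mathbb Z^r$ that visits every site infinitely often. By (F3), fix a $1/r$-Hölder loop based at the origin that fills $[0,1]^r$. On $[j,j+1]$, let $\Theta$ run through the translate of this loop by $k_j$, and then move linearly to $k_{j+1}$. Let $\Theta$ be constant on $(-\infty,0]$. Then $\Theta$ takes every value in $\mathbb R^r$ at arbitrarily large arguments. Moreover, for some $K\ge1$,

$$
\|\Theta(\xi)-\Theta(\xi')\|\le B(|\xi-\xi'|),\qquad B(D)=K(D^{1/r}+D).
$$

Replace (10) by

$$
v_i=-\Theta(\xi_i)^\top p_i-(1+\|p_i\|^2)\sigma_i,\qquad
\dot\xi_i=\frac{\min\{1,|\sigma_i|^r\}}{2(2K)^r}.\tag{17}
$$

**Theorem 2.** *Suppose Assumptions 1–3 hold for these agents and $\epsilon\in(0,\epsilon^*)$. Under (2), (3), (17), for all $\theta_i$ and all initial states, every maximal solution is global and bounded, $y(t)\to y^*$, and $\Theta(\xi_i(t))$ converges. If $t\mapsto p_i(x_i(t),t)$ is uniformly continuous and persistently exciting, the limit is $\theta_i$.*

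*Proof.* We omit the index $i$. Choose $\xi^*>\xi(0)$ with $\Theta(\xi^*)=\theta$ and $B(\xi^*-\xi(0))>|\sigma(0)|$. Let $D=\xi^*-\xi$. As long as $D>0$ and $|\sigma|\le B(D)$, we have $\min\{1,|\sigma|^r\}\le(2K)^rD$. Hence $\dot D\ge-D/2$, so $D$ cannot reach zero in finite time. Since $DB'(D)\le B(D)$, we also have $\frac{d}{dt}B(D)\ge-B(D)/2$.

On the other hand, Young's inequality gives

$$
\sigma\dot\sigma\le-\sigma^2+\tfrac14\|\theta-\Theta(\xi)\|^2\le-\sigma^2+\tfrac14B(D)^2.
$$

At a first time with $|\sigma|=B(D)$, this would give $\frac{d}{dt}|\sigma|\le-\frac34B(D)<\frac{d}{dt}B(D)$, which is impossible. So $\xi<\xi^*$ and $|\sigma|<B(D(0))$ throughout.

By Lemma 1, all states are bounded, and the solution is global. The monotone variable $\xi$ converges. Barbalat's lemma gives $\sigma\to0$, and (5) gives $y\to y^*$.

Under the additional hypothesis, $\dot\sigma$ is uniformly continuous, so $\dot\sigma\to0$. Hence $(\theta-\Theta(\xi(\infty)))^\top p\to0$, and persistent excitation forces $\Theta(\xi(\infty))=\theta$. ∎

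### D. Controller Order and Regularity

We now show that the loss of smoothness in (10) and (17) cannot be avoided. Let agent 1 satisfy $\dot x_{n_1,1}=\theta^\top p(t)+u_1$ with $\theta\in\mathbb R^r$, and let the other agents be unperturbed integrator chains.

**Assumption 4.** The function $p$ is continuously differentiable, $p$ and $\dot p$ are bounded, and there are $T,c_0>0$ such that $\int_t^{t+T}pp^\top\ge c_0I$ for all $t\ge0$.

Consider controllers

$$
\dot\xi=g(t,x,\xi),\qquad u=h(t,x,\xi),\qquad\xi\in\mathbb R^m,\tag{18}
$$

that are defined for $(x,\xi)$ in an open set $U$ and are piecewise continuous in $t$. They may be centralized and may know $y^*$ and $p$.

For $\beta\in(0,1]$, we say that (18) is of class $\mathcal C(m,\beta)$ if, on each compact subset of $U$ and uniformly in $t$, the maps $g,h$ are bounded, $g$ is Lipschitz, and $h$ is $\beta$-Hölder. We call $\theta$ *regulated* if at least one closed-loop solution stays in a compact subset of $U$ and satisfies $y\to y^*$.

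**Theorem 3.** *Suppose Assumption 4 holds and $\beta\in(0,1]$.*

1. *For any controller of class $\mathcal C(m,\beta)$, the set of regulated parameters has Hausdorff dimension at most $m/\beta$.*
2. *There is a globally defined controller of class $\mathcal C(\lfloor\beta r\rfloor+3,\beta)$ under which, for every $\theta\in[0,1)^r$, all solutions are bounded and $y\to y^*$.*

*Consequently, the least order that regulates every $\theta\in[0,1)^r$ lies between $\beta r$ and $\beta r+3$.*

*Proof.* Fix a smooth function $\chi\ge0$ that is supported in $[0,T+2]$ and equals one on $[1,T+1]$. Put

$$
\psi_t(\tau)=\chi(\tau-t)\Big(\int\chi(s-t)p(s)p(s)^\top ds\Big)^{-1}p(\tau).
$$

Then $\int\psi_tp^\top=I$. Moreover, $\psi_t$ and $\dot\psi_t$ are bounded uniformly in $t$.

*Part 1.* Countably many compact sets exhaust $U$. It is therefore enough to consider the parameters that are regulated by solutions in one fixed compact set. Along such a solution $\dot x$ is bounded, so repeated use of Barbalat's lemma gives $x\to x^*$.

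Take two such parameters $\theta,\theta'$, and mark the second solution by primes. Integration by parts gives

$$
\theta-\theta'=-\int\dot\psi_t\,(x_{n_1,1}-x'_{n_1,1})-\int\psi_t\,(u_1-u_1').
$$

By Gronwall's inequality, $\|\xi-\xi'\|\le C\|\xi(t)-\xi'(t)\|+o(1)$ on $[t,t+T+2]$ as $t\to\infty$. Hence

$$
\|\theta-\theta'\|\le C_1\|\xi(t)-\xi'(t)\|^\beta+o(1),
$$

where $C_1$ does not depend on the pair.

Now take any finite $\delta$-separated set of these parameters, with $\delta\le1$. For large $t$, the corresponding points $\xi(t)$ are $(\delta/(2C_1))^{1/\beta}$-separated in a fixed bounded subset of $\mathbb R^m$. So there are at most $C_2\delta^{-m/\beta}$ of them. This bounds the upper box dimension, and hence the Hausdorff dimension, by $m/\beta$.

*Part 2.* We store the digits of $\theta$ in $m'=\lfloor\beta r\rfloor+1$ registers. Since $m'>\beta r$, there is an integer $b\ge2$ with $(2b)^{\beta r/m'}\le b$. Let $\theta_{j,k}=\lfloor b^k\theta_j\rfloor\bmod b$ for $k\ge1$, and number this digit $\nu=(k-1)r+j$. For $i=1,\dots,m'$, define

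$$
E_i(\theta)=\sum_{\nu\equiv i\ (\mathrm{mod}\ m')}2\theta_{j,k}\,(2b)^{-\lceil\nu/m'\rceil}=\sum_{j=1}^rE_{ij}(\theta_j).
$$

Each $E_{ij}:\mathbb R\to[0,1]$ is right-continuous.

Suppose the digits of $\theta,\theta'\in[0,1)^r$ first differ at level $k$. Then $|\theta-\theta'|\le b^{1-k}$. Since only even digits are used in base $2b$, we also have $|E(\theta)-E(\theta')|\ge(2b)^{-kr/m'-1}$. Therefore

$$
|\theta-\theta'|\le2b^2|E(\theta)-E(\theta')|^\beta.
$$

By (F1), there is a bounded $\beta$-Hölder map $\Theta:\mathbb R^{m'}\to\mathbb R^r$ with $\Theta(E(\theta))=\theta$. For $\ell\ge1$, let $\Theta^\ell$ be a Lipschitz map uniformly within $1/(2\ell)$ of $\Theta$. Define also the Lipschitz functions

$$
E_{ij}^\ell(a)=\ell\int_{1/\ell}^{2/\ell}E_{ij}(a+s)\,ds.
$$

The controller has the registers $\xi\in\mathbb R^{m'}$ and two scalar states $\eta_1,\eta_2$. It uses (3) with $z\equiv y^*$, together with $v_1=-\sigma_1-\Theta(\xi)^\top p$ and $v_i=-\sigma_i$ for $i>1$. It runs in rounds $\ell=1,2,\dots$ on a fixed schedule, and any state not mentioned in a phase is held constant. In round $\ell$, it does the following for each register $i$.

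1. Run $\dot\eta_2=-\eta_2$ for time $\ell$.
2. For each $j=1,\dots,r$, perform three phases.
   - Run $\dot\eta_1=-\eta_1$ for time $\ell$.
   - From the current time $t$, run $\dot\eta_1=(\psi_t-\dot\psi_t)_j\,\sigma_1$ for time $T+2$.
   - Run $\dot\eta_2=E^\ell_{ij}(\eta_1+\Theta_j^\ell(\xi))/M_\ell$ for time $M_\ell$, where $M_\ell\ge1$ exceeds the Lipschitz constant of the numerator.
3. Run $\dot\xi_i=\eta_2-\xi_i$ for time $\ell$.

This controller is of class $\mathcal C(m'+2,\beta)$. The signal $\sigma_1$ is bounded because $\Theta$ is. The states $\eta_1,\eta_2$ alternate between contractions and bounded increments, so they are bounded, and so is $\xi$.

Since $\dot\sigma_1+\sigma_1=(\theta-\Theta(\xi))^\top p$, the middle phase adds exactly $\theta_j-\Theta_j(\xi)$ to $\eta_1$. Before that phase, $\eta_1=O(e^{-\ell})$. For large $\ell$, the argument of $E^\ell_{ij}$ is thus within $1/\ell$ of $\theta_j$. The amount added to $\eta_2$ is then an average of $E_{ij}$ over a subinterval of $[\theta_j,\theta_j+3/\ell]$. By right-continuity, it tends to $E_{ij}(\theta_j)$.

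So the value of $\eta_2$ used in item 3 tends to $E_i(\theta)$. It follows that $\xi(t)\to E(\theta)$ and $\Theta(\xi(t))\to\theta$. Hence $\sigma\to0$ and $y\to y^*$. ∎

**Corollary 1.** *If $d\ge2$, no controller of any class $\mathcal C(m,\beta)$ solves Problem 1. In particular, no locally Lipschitz protocol of finite order does.*

*Proof.* Let $w_1=(\cos t,\sin t)$ be generated by a harmonic oscillator, and take an integer $r'>m/\beta$. Let $c_1$ be a polynomial in $w_1$ whose value along this solution is $\sum_{j=1}^{r'}\theta_j\cos jt$. Set all other unknown terms to zero. Assumptions 3 and 4 hold. By Theorem 3, almost every $\theta\in\mathbb R^{r'}$ is not regulated. ∎

**Remark 4.** The failure occurs for arbitrarily small $\theta$, even when the frequency and the phase are known. For smooth regulators, a qualitative impossibility of this kind is due to [12]. Theorem 3 adds the dimension bound and shows that it is attained within three states. It does not cover controllers whose state equation is only Hölder continuous.

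## V. Examples

Two analytical examples illustrate the scope of the results.

*Example 1.* One axis of a robot in [5, Example 2] is a double integrator with the disturbance $\theta^\top\operatorname{col}(1,\sin\omega t,\cos\omega t)$, where $\omega>0$ is known. By Theorem 3, a locally Lipschitz controller needs three states, even if it knows $y^*$. The three estimators used in [5] are thus optimal in that class. The law (17) uses one state and has Hölder exponent $1/3$. No controller of class $\mathcal C(1,\beta)$ with $\beta>1/3$ can do the same.

*Example 2.* Consider Van der Pol agents joined by unknown springs,

$$
\ddot y_i=-a_iy_i+b_i(1-y_i^2)\dot y_i+\sum_jk_{ij}(y_j-y_i)+f_i(y_i,w)+u_i.
$$

Here $w$ is the unmeasured state of a Lorenz system with unknown positive parameters, and each $f_i$ is an unknown locally Lipschitz function. The Lorenz system is dissipative, so Assumption 3 holds with $d=3$. Under Assumptions 1 and 2, Theorem 1 gives exact convergence with eight states per agent besides the virtual player. The protocol uses nothing about the Van der Pol terms, the springs or the Lorenz equations, apart from $n_i=2$ and $d=3$.

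## VI. Conclusions

For integrator chains with locally Lipschitz matched uncertainty and bounded-input bounded-state internal dynamics, a bound on the hidden dimension is enough for exact Nash equilibrium seeking in strongly monotone games. The protocol is continuous and time-invariant, and it adapts one scalar per agent. The familiar need for one state per parameter comes from Lipschitz regularity: under persistent excitation and for parameters in a cube, a $\beta$-Hölder output reduces it to $\beta$ states per parameter, up to three extra states. Convergence rates, measurement noise, and the question of whether the dimension bound can be removed remain open.

## References

[1] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

[2] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, no. 3, 2019.

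[3] A. R. Romano and L. Pavel, "Dynamic NE seeking for multi-integrator networked agents with disturbance rejection," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020.

[4] Y. Zhang, S. Liang, X. Wang, and H. Ji, "Distributed Nash equilibrium seeking for aggregative games with nonlinear dynamics under external disturbances," *IEEE Trans. Cybern.*, vol. 50, no. 12, 2020.

[5] Y. Tang and P. Yi, "Nash equilibrium seeking for high-order multi-agent systems with unknown dynamics," arXiv:2101.02883, 2021.

[6] L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu, "Nash equilibrium seeking without agent communications," arXiv:2612.18109, 2026.

[7] L. Wang, Y. Li, W. Liu, Y. Wei, G. Wang, and L. Xie, "Robust data-driven Nash equilibrium seeking under partial-decision information," arXiv:2606.23011, 2026.

[8] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

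[9] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

[10] L. Marconi, L. Praly, and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, no. 6, 2007.

[11] M. Bin, P. Bernard, and L. Marconi, "Approximate nonlinear regulation via identification-based adaptive internal models," *IEEE Trans. Autom. Control*, vol. 66, no. 8, 2021.

[12] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, no. 3, 2023.

[13] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, no. 2, 2006.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, no. 2, 1985.

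[15] J.-B. Pomet, "Remarks on sufficient information for adaptive nonlinear regulation," in *Proc. 31st IEEE Conf. Decision and Control*, 1992.

[16] I. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, "Nonuniform small-gain theorems for systems with unstable invariant sets," *SIAM J. Control Optim.*, vol. 47, no. 2, 2008.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[18] H. Sagan, *Space-Filling Curves*. New York: Springer, 1994.

[19] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.
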